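# Weight-independent bounds on the mean error of double-sided frequency-weighted model order reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of balanced truncation is at most twice the sum of the discarded Hankel singular values. Enns conjectured a similar bound for his frequency-weighted method, and the conjecture is known to be false. In this paper, we show that a bound of the conjectured form does hold if the peak error is replaced by its mean over frequency (with respect to a Poisson measure) and truncation is replaced by a randomized singular perturbation. For every stable multivariable system and all stable input and output weights with positive definite weighted Gramians, an iteration-free algorithm gives a model of order $r$ whose expected mean error is at most four times the sum of the discarded frequency-weighted Hankel singular values. This model has complex coefficients and may be unstable. Real models satisfy the same bound at order $2r$ and a weak-type bound at order $r$. With one input or one output, the infimum of the mean error at order $2r$ is at most twice the first discarded value. A second algorithm gives a real stable model with a root-mean-square bound, using as many extra states as the smaller of the two weight orders. Counterexamples show that, in general, the mean cannot be replaced by a higher moment at an order independent of the weights, the sum cannot be improved beyond a constant factor, the mean bound fails for real models of order $r$, and the number of extra states needed for stability is optimal up to two.

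**Keywords:** frequency-weighted, model reduction, Enns' conjecture, error bound, singular perturbation.

## 1. Introduction

Model order reduction (MOR) replaces a system $G(s)$ of order $n$ by a reduced-order model (ROM) $\tilde G(s)$ of order $r<n$. In frequency-weighted MOR, the quantity to be kept small is $\mathscr W(G-\tilde G)\mathscr V$, where $\mathscr V$ and $\mathscr W$ are given weights. The weights may be filters that select a band or, in controller reduction, closed-loop transfer functions of high order (Obinata & Anderson, 2001). One would like to know in advance what accuracy a given order can deliver.

Without weights, balanced truncation answers this question: its $\mathcal H_\infty$ error is at most twice the sum of the discarded Hankel singular values (Enns, 1984; Glover, 1984). Enns also introduced frequency-weighted balanced truncation (FWBT) and the frequency-weighted Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$. He conjectured that FWBT satisfies a bound of the form
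$$\|\mathscr W(G-\tilde G)\mathscr V\|_{\infty}\le 2(1+\alpha)\sum_{i>r}\sigma_i. \tag{1.1}$$
Van Gestel et al. (2001) refuted (1.1) for every $\alpha$, and showed that the discarded values alone cannot bound this error. With two weights, FWBT can also lose stability (Sreeram et al., 1995).

The available bounds therefore involve further data. The bound of Kim et al. (1995) contains cross terms that depend on the weights and on the intermediate truncations. Lin & Chiu (1992), Wang et al. (1999) and Varga & Anderson (2003) modify the Gramians. Weighted Hankel-norm approximation uses different singular values (Latham & Anderson, 1985; Zhou, 1995). The frequency-limited method of Gawronski & Juang (1990) likewise comes without an error bound; see Du & Benner (2016).

Interpolatory methods address the weighted $\mathcal H_2$ error instead (Anić et al., 2013; Breiten et al., 2015). Our starting point is the pseudo-optimal weighted interpolation (POWI) of Zulfiqar et al. (2019). For one weight, POWI is iteration-free and preserves stability. Its error decreases monotonically for nested interpolation data, but no rate is given. For two weights, that paper proposes an iteration (D-POWI) and an approximate FWBT, neither with an error bound. Zulfiqar et al. (2021) later showed that projection cannot in general satisfy the double-sided optimality conditions.

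In this paper, we determine what Enns' own singular values guarantee when both weights are present. We assume throughout that the weighted Gramians are positive definite, and we write $\tau_r=\sum_{i>r}\sigma_i$. Means over frequency are taken with respect to the Poisson measure of Section 2.2.

Our main result (Theorem 1) is that a random singular perturbation of Enns' balanced realization has expected mean error at most $4\tau_r$. The constant does not depend on the system, the weights or any dimension. The ROM has order $r$, is complex and need not be stable. Its real part has order at most $2r$ and obeys the same bound.

We then give three complements. Real ROMs of order $r$ satisfy a weak-type bound (Theorem 2). With one input or one output, the infimum of the mean error over real ROMs of order at most $2r$, stable or not, is at most $2\sigma_{r+1}$ (Theorem 3). If the weights have orders $n_v$ and $n_w$, a real stable ROM of order at most $r+\min(n_v,n_w)$ has root-mean-square error at most $(\sum_{i>r}\sigma_i^2)^{1/2}$ (Theorem 4). Finally, Theorems 5 and 6 show that the restrictions in Theorem 1 belong to the problem and not to our construction.

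## 2. Preliminaries

Let $G(s)=C(sI-A)^{-1}B+D$ be real, with $n$ states, $m$ inputs, $p$ outputs and $A$ Hurwitz. The weights $\mathscr V(s)$ and $\mathscr W(s)$ are square, real, stable and proper, of orders $n_v$ and $n_w$. A ROM is a proper rational matrix, and its order is its McMillan degree. It is real or stable only when we say so.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $j$ for the imaginary unit, and $c$ for an absolute constant that may change from line to line. A real or complex Gaussian matrix has independent standard real or circular complex Gaussian entries, with second moment $1$.

### 2.1 FWBT (Enns, 1984)

Define
$$X(s)=(sI-A)^{-1}B\mathscr V(s),\qquad Y(s)=\mathscr W(s)C(sI-A)^{-1}.$$
The frequency-weighted Gramians are
$$P_e=\frac1{2\pi}\int_{\mathbb R}X(j\omega)X(j\omega)^*d\omega,\qquad Q_e=\frac1{2\pi}\int_{\mathbb R}Y(j\omega)^*Y(j\omega)\,d\omega. \tag{2.1}$$
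We assume that both are positive definite. This holds if $(A,B,C)$ is minimal and neither weight has identically zero determinant.

The frequency-weighted Hankel singular values $\sigma_i$ are the square roots of the eigenvalues of $P_eQ_e$. A real change of coordinates gives the balanced realization, in which $P_e=Q_e=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. FWBT keeps its first $r$ states.

If $(\mathscr A_w,\mathscr B_w,\mathscr C_w,\mathscr D_w)$ is a minimal realization of $\mathscr W$, then $\mathscr WG$ has the state, input and output matrices
$$\mathscr A_o=\begin{bmatrix}A&0\\ \mathscr B_wC&\mathscr A_w\end{bmatrix},\qquad \mathscr B_o=\begin{bmatrix}B\\ \mathscr B_wD\end{bmatrix},\qquad \mathscr C_o=\begin{bmatrix}\mathscr D_wC&\mathscr C_w\end{bmatrix}.$$
Its observability Gramian contains $Q_e$:
$$\mathscr A_o^T\mathscr Q_o+\mathscr Q_o\mathscr A_o+\mathscr C_o^T\mathscr C_o=0,\qquad \mathscr Q_o=\begin{bmatrix}Q_e&\mathscr Q_{12}\\ \mathscr Q_{12}^T&\mathscr Q_w\end{bmatrix}\succeq0. \tag{2.2}$$

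### 2.2 The error measure

Fix a reference frequency $a>0$, and define
$$d\mu_a=\frac{a\,d\omega}{\pi(\omega^2+a^2)},\qquad \|F\|_{q,a}=\Big(\int_{\mathbb R}\|F(j\omega)\|^q\,d\mu_a\Big)^{1/q}.$$
The bilinear map $z=(a-s)/(a+s)$ carries the probability measure $\mu_a$ to normalized arc length. Thus $\|\cdot\|_{q,a}$ is the usual $L_q$ norm on the unit circle. We call $\|\mathscr W(G-\tilde G)\mathscr V\|_{1,a}$ the *mean error* of $\tilde G$. Our ROMs depend on $a$, but the bounds in Theorems 1–4 on their integrated errors do not.

## 3. Main Work

We first introduce a family of ROMs whose weighted error factors through the discarded states. We then choose a member of this family at random, and afterwards examine how far the resulting bound can be improved.

### 3.1 Singular perturbation at a matrix frequency

Let $0\le r<n$, $k=n-r$ and $J=\begin{bmatrix}0&I_k\end{bmatrix}^T$. Partition the state as $(x_1,x_2)$ with $x_2$ of dimension $k$, and partition $A$, $B$ and $C$ accordingly.

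Take $Z\in\mathbb C^{k\times k}$ such that $\Delta=Z-A_{22}$ is invertible, and replace $\dot x_2$ by $Zx_2$ in the state equation. Eliminating $x_2$ gives the ROM $G_Z$ with realization
$$\begin{aligned}\tilde A&=A_{11}+A_{12}\Delta^{-1}A_{21},&\tilde B&=B_1+A_{12}\Delta^{-1}B_2,\\ \tilde C&=C_1+C_2\Delta^{-1}A_{21},&\tilde D&=D+C_2\Delta^{-1}B_2.\end{aligned} \tag{3.1}$$
The choice $Z=0$ is the singular perturbation approximation (Liu & Anderson, 1989; Varga & Anderson, 2003). The choice $Z=\zeta I$ is its known generalization (Obinata & Anderson, 2001), and $\zeta\to\infty$ gives truncation.

Write
$$\mathscr E_Z=\mathscr W(G_Z-G)\mathscr V,\qquad X_2=J^TX,\qquad Y_2=YJ,\qquad M(s)=J^T(sI-A)^{-1}J.$$

**Lemma 1:** Let $s=j\omega$ and $K=sI-Z$. If $I-KM(s)$ is invertible, then
$$\mathscr E_Z(s)=Y_2(s)\,\Xi\,X_2(s),\qquad \Xi=(I-KM(s))^{-1}K. \tag{3.2}$$

**Proof:** By construction, $G_Z(s)=D+C(sI-A-JKJ^T)^{-1}B$. With $R=(sI-A)^{-1}$, the Woodbury identity gives $(R^{-1}-JKJ^T)^{-1}=R+RJ\Xi J^TR$. ∎

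In the balanced realization, (2.1) and the Cauchy–Schwarz inequality give
$$\frac1{2\pi}\int_{\mathbb R}\|Y_2(j\omega)\|\,\|X_2(j\omega)\|\,d\omega\le\tau_r. \tag{3.3}$$
The difficulty thus lies in the middle factor $\Xi$, because nothing is known about $M(s)$.

### 3.2 R-FWSP

In randomized frequency-weighted singular perturbation (R-FWSP), we draw a $k\times2k$ Gaussian matrix $\Gamma=\begin{bmatrix}\Gamma_1&\Gamma_2\end{bmatrix}$ with square blocks and set
$$Z=a\,\Gamma_1^{-1}\Gamma_2. \tag{3.4}$$
Almost surely, $\Gamma_1$ and $\Delta$ are invertible. In the complex case, $\Gamma_1^{-1}\Gamma_2$ is the spherical ensemble (Krishnapur, 2009). Controlling an inverse by averaging over a random perturbation is familiar from localization theory (Aizenman & Molchanov, 1993) and smoothed analysis (Sankar et al., 2006). We need an estimate that is uniform in both $M(s)$ and $k$.

**Lemma 2:** Let $L\in\mathbb C^{2k\times k}$ have smallest singular value at least $1$. For $y\in\mathbb C^{1\times k}$ and $x\in\mathbb C^{2k}$, put $\xi=y(\Gamma L)^{-1}\Gamma x$. The following statements are true:

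(i) If $\Gamma$ is complex Gaussian, then $\mathbb E|\xi|\le\frac\pi2\|y\|\|x\|$.

(ii) If $\Gamma$ is real Gaussian, then $\mathbb P(|\xi|>t)\le c\|y\|\|x\|/t$ for all $t>0$.

**Proof:** The polynomial $\Gamma\mapsto\det(\Gamma L)$ is not identically zero, so $\xi$ is defined almost surely in both cases. Factor $L=US$, where $U=[u_1\ \cdots\ u_k]$ has orthonormal columns. Then $\|yS^{-1}\|\le\|y\|$. After a unitary change of the columns of $U$, the row $yS^{-1}$ is a multiple of $e_1^T$. It therefore suffices to treat $L=U$ and $y=e_1^T$. By Cramer's rule,
$$\xi=\frac{\det[\Gamma x\ \ \Gamma u_2\ \cdots\ \Gamma u_k]}{\det[\Gamma u_1\ \ \Gamma u_2\ \cdots\ \Gamma u_k]}. \tag{3.5}$$
The components of $x$ along $u_2,\dots,u_k$ do not affect $\xi$. We may thus assume that $x=\alpha u_1+\beta u_0$, where $u_0$ is a unit vector orthogonal to the columns of $U$ and $|\alpha|^2+|\beta|^2=1$.

(i) Let $w$ be a unit vector orthogonal to $\Gamma u_2,\dots,\Gamma u_k$, chosen as a function of these vectors. It is independent of $(\Gamma u_0,\Gamma u_1)$. Hence $\xi=\alpha+\beta g'/g$, where $g=w^*\Gamma u_1$ and $g'=w^*\Gamma u_0$ are independent standard complex Gaussians.

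The ratio $\vartheta=|g'/g|$ satisfies $\mathbb E\vartheta=\mathbb E\vartheta^{-1}=\frac{\sqrt\pi}2\cdot\sqrt\pi=\frac\pi2$. The phase of $g'/g$ is uniform and independent of $\vartheta$. We average over this phase and then bound the square root by its tangent at $\vartheta^2$:
$$\mathbb E|\xi|\le\mathbb E\sqrt{|\alpha|^2+|\beta|^2\vartheta^2}\le\mathbb E\Big[\vartheta+\frac{|\alpha|^2}{2}\big(\vartheta^{-1}-\vartheta\big)\Big]=\frac\pi2 .$$

(ii) Let $h_1,\dots,h_k\in\mathbb C^{1\times(k+1)}$ be the rows of $\Gamma[u_0\ u_1\ \cdots\ u_k]$. They are independent. Define the unit rows $b=(1,0,\dots,0)$ and $b'=(\alpha,-\beta,0,\dots,0)$. The denominator of (3.5) is the determinant with rows $b,h_1,\dots,h_k$, and the numerator is the determinant with rows $b',h_1,\dots,h_k$. Both are nonzero almost surely. Gram–Schmidt orthogonalization gives
$$|\xi|=\prod_{i=1}^k\sqrt{T_i'/T_i},$$
where $T_i$ is the squared distance from $h_i$ to the span of $b,h_1,\dots,h_{i-1}$, and $T_i'$ is defined with $b'$ in place of $b$.

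Condition on $h_1,\dots,h_{i-1}$, put $d=k+1-i$, and drop the index $i$. Each of $T$ and $T'$ is a quadratic form in the $i$th row of $\Gamma$. Its matrix is the real part of an orthogonal projector of rank $d$, so its eigenvalues $\lambda_l$ lie in $[0,1]$ and sum to $d$. Therefore
$$\mathbb ET=\mathbb ET'=d,\qquad \operatorname{Var}T\le2d,\qquad \mathbb Ee^{-tT}=\prod_l(1+2t\lambda_l)^{-1/2}\le(1+2t)^{-d/2}\quad(t\ge0).$$
The last inequality shows that the negative moments of $T$ are at most those of $\chi^2_d$.

Both $T$ and $T'$ arise from the squared distance between $h_i$ and $\operatorname{span}(h_1,\dots,h_{i-1})$ by subtracting the squared modulus of the component of $h_i$ along a unit vector. Hence $\mathbb E(T'-T)^4\le c$.

Let $d\ge9$. Then $\mathbb ET^{-4}\le cd^{-4}$. Using $\mathbb E(T'-T)=0$ and Hölder's inequality with exponents $4,2,4$, we get
$$\mathbb E\sqrt{\frac{T'}T}\le1+\frac12\mathbb E\frac{T'-T}{T}=1+\frac1{2d}\,\mathbb E\frac{(T'-T)(d-T)}{T}\le1+cd^{-3/2}.$$
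For $2\le d\le8$, the same expectation is at most $(\mathbb ET'^{3/2})^{1/3}(\mathbb ET^{-3/4})^{2/3}\le c$. Since $\sum d^{-3/2}$ converges, successive conditioning shows that $\Theta=\prod_{i<k}\sqrt{T_i'/T_i}$ satisfies $\mathbb E\Theta\le c$.

For the last factor, $d=1$. Here $T=|\eta|^2$ and $T'=|\eta'|^2$, where $\eta$ and $\eta'$ are complex linear forms in a real Gaussian vector, each with second moment $1$. The real or the imaginary part of $\eta$ has variance at least $1/2$. Normalize that part to a standard real Gaussian $g$. Then $\eta'=\kappa g+\eta''$, where $|\kappa|\le1$, $\eta''$ is independent of $g$, and $\mathbb E|\eta''|\le1$. Thus
$$|\eta'/\eta|\le\sqrt2\,\big(1+|\eta''|/|g|\big),\qquad \mathbb P(|\eta''|>t|g|)\le1/t.$$
It follows that $\mathbb P(|\eta'/\eta|>t)\le c/t$ for all $t>0$, conditionally on the earlier rows. Consequently $\mathbb P(|\xi|>t)\le c\,\mathbb E\Theta/t\le c/t$. ∎

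**Theorem 1:** Let the realization be balanced, and let $G_Z$ be given by (3.1) and (3.4) with $\Gamma$ complex Gaussian. The following statements are true:

(i) At every frequency $\omega$,
$$\mathbb E\|\mathscr E_Z(j\omega)\|\le\frac{2(\omega^2+a^2)}a\,\|Y_2(j\omega)\|\,\|X_2(j\omega)\|.$$

(ii) $G_Z$ has order at most $r$, and
$$\mathbb E\,\|\mathscr W(G-G_Z)\mathscr V\|_{1,a}\le4\sum_{i>r}\sigma_i. \tag{3.6}$$
If $m=p=1$, the constant $4$ can be replaced by $\pi$.

(iii) $\frac12(G_Z+G_{\bar Z})$ is real, has order at most $2r$, and satisfies the same bounds as in (ii).

**Proof:** (i) Put $s=j\omega$, $\rho^2=\omega^2+a^2$ and
$$L=\begin{bmatrix}I-sM(s)\\ aM(s)\end{bmatrix},\qquad N=\begin{bmatrix}sI\\ -aI\end{bmatrix}.$$
Then $\Gamma_1(I-KM(s))=\Gamma L$ and $\Gamma_1K=\Gamma N$, so $\Xi=(\Gamma L)^{-1}\Gamma N$. The matrix $N/\rho$ is an isometry. Moreover,
$$\begin{bmatrix}aI&sI\end{bmatrix}L=aI.$$
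Hence the smallest singular value of $L$ is at least $a/\rho$, whatever $M(s)$ is. For fixed $f\in\mathbb C^p$ and $g\in\mathbb C^m$, Lemmas 1 and 2(i) now give
$$\mathbb E|f^*\mathscr E_Z(s)g|\le\frac\pi2\,\frac{\rho^2}a\,\|f^*Y_2\|\,\|X_2g\|. \tag{3.7}$$

Next, let $f$ and $g$ be complex Gaussian vectors, independent of each other and of $\Gamma$. For any fixed matrix $F$, Jensen's inequality gives
$$\mathbb E|f^*Fg|=\frac{\sqrt\pi}2\,\mathbb E\|Fg\|\ge\frac{\sqrt\pi}2\Big(\sum_i\big(\mathbb E|(Fg)_i|\big)^2\Big)^{1/2}=\frac\pi4\|F\|. \tag{3.8}$$
Also, $\mathbb E\|f^*Y_2\|\le\|Y_2\|$ and $\mathbb E\|X_2g\|\le\|X_2\|$. Averaging (3.7) over $f$ and $g$ proves (i).

(ii) Since $d\mu_a=a\,d\omega/(\pi\rho^2)$, Tonelli's theorem, (i) and (3.3) give
$$\mathbb E\|\mathscr E_Z\|_{1,a}\le\frac2\pi\int_{\mathbb R}\|Y_2\|\,\|X_2\|\,d\omega\le4\tau_r.$$
If $m=p=1$, use (3.7) with $f=g=1$ in place of (i).

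(iii) We have $G_{\bar Z}(s)=\overline{G_Z(\bar s)}$, so the average is real. Since $G$ and the weights are real and $\mu_a$ is even, $G_Z$ and $G_{\bar Z}$ have the same mean error. The triangle inequality completes the proof. ∎

In particular, some ROM of order at most $r$ has mean error at most $4\tau_r$. For every $\delta\in(0,1)$, this ROM satisfies Enns' inequality with the constant $4/\delta$ outside a set of frequencies of $\mu_a$-measure at most $\delta$. A statement of the latter kind remains true with real coefficients.

**Theorem 2:** Let the realization be balanced, and let $\Gamma$ be real Gaussian. Then $G_Z$ is real and has order at most $r$. There is an absolute constant $c$ for which the following statements are true:

(i) $\mathbb E\,\mu_a\{\omega:\|\mathscr E_Z(j\omega)\|>t\}\le c\tau_r/t$ for all $t>0$.

(ii) $\mathbb E\|\mathscr E_Z\|_{q,a}^q\le(c\tau_r)^q/(1-q)$ for $0<q<1$.

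**Proof:** (i) Let $f$ and $g$ be as in (3.8). Since $\mathbb E|f^*Fg|^2=\|F\|^2$, the Paley–Zygmund inequality gives $\mathbb P(|f^*Fg|\ge\frac\pi8\|F\|)\ge\pi^2/64$. We apply Lemma 2(ii) with the matrices $L$ and $N$ of the previous proof:
$$\mathbb P\big(\|\mathscr E_Z(j\omega)\|>t\big)\le\frac{64}{\pi^2}\,\mathbb P\Big(|f^*\mathscr E_Z(j\omega)g|>\frac{\pi t}8\Big)\le\frac ct\,\frac{\rho^2}a\,\|Y_2\|\,\|X_2\|.$$
Integrate against $\mu_a$ and use (3.3).

(ii) By (i), the expectation is at most $\int_0^\infty qt^{q-1}\min(1,c\tau_r/t)\,dt=(c\tau_r)^q/(1-q)$. ∎

**Algorithm 1: R-FWSP**

***Input:*** System $(A,B,C,D)$; weights $\mathscr V$ and $\mathscr W$; order $r$; frequency $a$.

***Output:*** ROM $(\tilde A,\tilde B,\tilde C,\tilde D)$.

(i) Compute $P_e$, $Q_e$ and the balanced realization.

(ii) Draw $\Gamma_1$ and $\Gamma_2$, complex for Theorem 1 or real for Theorem 2.

(iii) Compute the ROM from (3.1) with $\Delta^{-1}=(a\Gamma_2-\Gamma_1A_{22})^{-1}\Gamma_1$.

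**Remark 1:** The rationality of the weights was not used. Theorems 1 and 2, and Theorem 3 below, hold for bounded measurable weights that take conjugate values at $\pm j\omega$. If both weights are the ideal low-pass filter on $[-a,a]$, the $\sigma_i$ are the frequency-limited values of Gawronski & Juang (1990). Then (3.6) gives the in-band bound
$$\mathbb E\,\frac1{2a}\int_{-a}^a\|G(j\omega)-G_Z(j\omega)\|\,d\omega\le4\pi\tau_r.$$

**Remark 2:** Balancing was used only in (3.3). In arbitrary real coordinates, Theorems 1 and 2 hold with $\tau_r$ replaced by $\big(\operatorname{tr}(J^TP_eJ)\operatorname{tr}(J^TQ_eJ)\big)^{1/2}$. Thus any real oblique projection, such as one computed by D-POWI or by approximate FWBT, determines ROMs (3.1) with an a priori bound.

### 3.3 Systems with one input or one output

In this subsection, we replace the sum by its first term, at the price of doubling the order. The ROM is built from an orthogonal projection that involves only the input weight, as in POWI. The output weight enters only through the choice of the poles. The proof is not constructive: it uses the Borsuk–Ulam theorem, as Baratchart & Seyfert (2002) did for unweighted meromorphic approximation.

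**Theorem 3:** If $m=1$ or $p=1$, then
$$\inf\|\mathscr W(G-\tilde G)\mathscr V\|_{1,a}\le2\sigma_{r+1},$$
where the infimum is over the real ROMs of order at most $2r$.

**Proof:** By transposition, we may assume that $m=1$. Replacing the weights by $(|\mathscr V|^2+\delta)^{1/2}$ and $(\mathscr W^*\mathscr W+\delta I)^{1/2}$ does not decrease any error, and $\sigma_{r+1}$ is continuous as $\delta\to0$. We may therefore assume that both weights have bounded inverses on the axis.

Take the balanced realization, and regard all functions of $s$ as functions of $z=(a-s)/(a+s)$. Put
$$x_i=\frac{s+a}{\sqrt{2a}}\,e_i^T(sI-A)^{-1}B,\qquad y_i=\frac{s+a}{\sqrt{2a}}\,C(sI-A)^{-1}e_i.$$
By (2.1), $\{\mathscr Vx_i\}$ and $\{\mathscr Wy_i\}$ are orthogonal systems in $L_2(\mu_a)$ with squared norms $\sigma_i$. The resolvent identity gives
$$G(z)-G(\zeta)=(z-\zeta)\sum_iy_i(z)x_i(\zeta). \tag{3.9}$$

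Fix $\varepsilon\in(0,1)$. Let $u$ be a real polynomial of degree at most $2r$ whose coefficient vector has unit norm, and put
$$d\nu=\frac{|\mathscr V|^2}{|u|^2+\varepsilon}\,d\mu_a.$$
Let $\varphi$ be the orthonormal polynomial of degree $2r$ for $\nu$ with positive leading coefficient. It is real because $\nu$ is invariant under conjugation. Put $\psi(z)=z^{2r}\varphi(1/z)$, so that $|\psi|=|\varphi|$ on the circle.

Let $\mathcal K$ be the reproducing kernel in $L_2(\nu)$ of the polynomials of degree at most $2r$. For $|\zeta|=1$, the Christoffel–Darboux formula (Simon, 2005, Section 2.2) reads
$$(z-\zeta)\mathcal K(z,\zeta)=z\varphi(z)\overline{\varphi(\zeta)}-\zeta\psi(z)\overline{\psi(\zeta)}. \tag{3.10}$$
Let $b$ be the entrywise orthogonal projection of $Gu$ onto these polynomials. It has real coefficients. By (3.9) and (3.10),
$$\begin{aligned}G(z)u(z)-b(z)&=\int\big(G(z)-G(\zeta)\big)u(\zeta)\mathcal K(z,\zeta)\,d\nu(\zeta)\\&=z\varphi(z)\sum_i\alpha_iy_i(z)-\psi(z)\sum_i\beta_iy_i(z),\end{aligned} \tag{3.11}$$
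where $\alpha_i=\int x_iu\bar\varphi\,d\nu$ and $\beta_i=\int\zeta x_iu\bar\psi\,d\nu$.

These numbers are real, by conjugation symmetry. They are continuous in $u$. They are also odd in $u$, because $u$ and $-u$ give the same $\nu$. The Borsuk–Ulam theorem states that a continuous odd map from $S^{2r}$ to $\mathbb R^{2r}$ has a zero. We can therefore choose $u$ such that $\alpha_i=\beta_i=0$ for all $i\le r$.

The function $\overline{\mathscr V}u\bar\varphi/(|u|^2+\varepsilon)$ has squared $L_2(\mu_a)$ norm at most $\int|\varphi|^2d\nu=1$. Bessel's inequality gives $\sum_i\alpha_i^2/\sigma_i\le1$, and hence
$$\Big\|\mathscr W\sum_i\alpha_iy_i\Big\|_{2,a}^2=\sum_{i>r}\alpha_i^2\sigma_i\le\sigma_{r+1}^2.$$
The same holds for the $\beta_i$. The Cauchy–Schwarz inequality applied to (3.11) now gives
$$\int\frac{\|\mathscr W(Gu-b)\|\,|\mathscr V|}{\sqrt{|u|^2+\varepsilon}}\,d\mu_a\le\sigma_{r+1}\big(\|\varphi\|_{L_2(\nu)}+\|\psi\|_{L_2(\nu)}\big)=2\sigma_{r+1}.$$

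Since $|u|^2+\varepsilon\le2r+2$, this inequality also bounds the coefficients of $b$ uniformly in $\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $(u,b)$ converges. By Fatou's lemma, the limit $\tilde G=b/u$ has mean error at most $2\sigma_{r+1}$. Being integrable, it has no pole on the circle. In particular it has none at $z=-1$, so it is proper in $s$. It has one column, so its order is at most $2r$. ∎

### 3.4 S-FWSP

In this subsection, we obtain stable ROMs from the same family, and we refer to the method as stable FWSP (S-FWSP). Lin & Chiu (1992) remove the cross term $\mathscr Q_{12}$ in (2.2) by changing the Gramian. We keep the Gramian and discard only states on which the cross term vanishes. A standard dissipation estimate then applies.

By transposition, assume that $n_w\le n_v$. Put $r'=r+n_w$ and assume that $r'<n$, since otherwise $G$ itself is an admissible ROM.

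**Algorithm 2: S-FWSP**

***Input:*** System $(A,B,C,D)$; weights $\mathscr V$ and $\mathscr W$; index $r$; frequency $a$.

***Output:*** ROM $(\tilde A,\tilde B,\tilde C,\tilde D)$ with $r'$ states.

(i) Rescale the balanced realization so that $Q_e=I$ and $P_e=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$.

(ii) Compute a QR factorization of the last $n-r$ rows of $\mathscr Q_{12}$. Use its orthogonal factor to transform the last $n-r$ states, so that the last $n-r'$ rows of $\mathscr Q_{12}$ vanish.

(iii) Compute the ROM from (3.1), with $r'$ retained states and $Z=aI$.

**Theorem 4:** The following statements are true for the ROM $\tilde G$ of Algorithm 2:

(i) It is well defined, real and stable, and its order is at most $r+\min(n_v,n_w)$.

(ii) $\|\mathscr W(G-\tilde G)\mathscr V\|_{2,a}\le\big(\sum_{i>r}\sigma_i^2\big)^{1/2}$.

**Proof:** (i) Let $\Pi$ be the coordinate projector onto the $n-r'$ discarded states in the state space of $\mathscr A_o$. By construction, $\mathscr Q_o\Pi=\Pi$. Hence $\mathscr Q_o-\Pi=(I-\Pi)\mathscr Q_o(I-\Pi)\succeq0$. Compressing (2.2) by $\Pi$ gives $A_{22}+A_{22}^T\preceq0$, so $aI-A_{22}$ is invertible.

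Put $\mathscr L(s)=s(I-\Pi)+a\Pi-\mathscr A_o$. By (2.2), every vector $\xi$ satisfies
$$\operatorname{Re}\,\xi^*\mathscr Q_o\mathscr L(s)\xi=(\operatorname{Re}s)\,\xi^*(\mathscr Q_o-\Pi)\xi+a\|\Pi\xi\|^2+\tfrac12\|\mathscr C_o\xi\|^2. \tag{3.12}$$
Suppose that $\operatorname{Re}s\ge0$ and $\mathscr L(s)\xi=0$. Then $\Pi\xi=0$ by (3.12), so $(sI-\mathscr A_o)\xi=0$. As $\mathscr A_o$ is Hurwitz, $\xi=0$. Since
$$\det\mathscr L(s)=\det(aI-A_{22})\det(sI-\tilde A)\det(sI-\mathscr A_w),$$
the matrix $\tilde A$ is Hurwitz.

(ii) For $s=j\omega$, put $H=(sI-\mathscr A_o)^{-1}\mathscr B_o\mathscr V$ and $F=\mathscr L(s)^{-1}\mathscr B_o\mathscr V-H$. Then
$$\mathscr L(s)F=(s-a)\Pi H,\qquad \mathscr C_oF=\mathscr W(\tilde G-G)\mathscr V.$$
Summing (3.12) over the columns of $F$ gives
$$a\|\Pi F\|^2+\tfrac12\|\mathscr C_oF\|^2\le|s-a|\,\|\Pi F\|\,\|\Pi H\|\le a\|\Pi F\|^2+\frac{\omega^2+a^2}{4a}\|\Pi H\|^2.$$
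Thus $\int\|\mathscr C_oF\|^2d\mu_a\le\frac1{2\pi}\int\|\Pi H\|^2d\omega$. The right-hand side is the trace of $P_e$ over the last $n-r'$ states. It is at most the trace over the last $n-r$ states, which equals $\sum_{i>r}\sigma_i^2$. ∎

**Remark 3:** Suppose that $\mathscr V$ is strictly proper, and run Algorithm 2 with the input weight $(s+a)\mathscr V(s)/\sqrt{2a}$. Then Theorem 4(ii), with the singular values for this modified weight, bounds the ordinary norm $\|\mathscr W(G-\tilde G)\mathscr V\|_{\mathcal H_2}$. Minimizing this norm over $\tilde C$ is a linear least-squares problem, and it preserves both stability and the bound. The result is an iteration-free ROM that is pseudo-optimal for the double-sided cost, i.e., it exactly satisfies the first-order condition with respect to $\tilde C$.

### 3.5 Sharpness of the bounds

Our counterexamples use weights with narrow peaks. Let $\omega_1,\dots,\omega_\ell$ be distinct nodes with masses $m_i>0$, both symmetric about the origin. For $\delta>0$, let $v_\delta$ be the real stable spectral factor, of order $\ell$, defined by
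$$|v_\delta(j\omega)|^2=\sum_{i=1}^\ell\frac{2\delta m_i}{(\omega-\omega_i)^2+\delta^2}. \tag{3.13}$$
As $\delta\to0$, the measure $|v_\delta|^2d\omega/2\pi$ converges weakly to point masses $m_i$ at the nodes.

**Theorem 5:** Let $N\ge1$. In each of the following statements, there are a stable scalar system $G$ and weights $\mathscr V=\mathscr W=v_\delta$ with the stated behaviour as $\delta\to0$:

(i) $\tau_0$ stays bounded. However, for every $q>1$, the infimum of $\|\mathscr W(G-\tilde G)\mathscr V\|_{q,a}$ over all ROMs of order at most $N$ tends to infinity.

(ii) The weights have order $N+2$, and $\tau_1\to0$. However, the mean errors of all stable ROMs of order at most $N$ stay above a positive constant.

**Proof:** Take all $m_i=1$. We first derive a lower bound common to both parts. Let $\mathcal U$ be a compact set of nonzero polynomials of degree at most $N$. Suppose that
$$\text{no }u\in\mathcal U\text{ and no polynomial }b\text{ of degree at most }N\text{ satisfy }Gu=b\text{ at all the points }j\omega_i. \tag{3.14}$$
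The space of vectors $\big(b(j\omega_i+jt)\big)_i$ with $\deg b\le N$ does not depend on $t$. The distance from $\big((Gu)(j\omega_i+jt)\big)_i$ to this space is continuous in $(u,t)$, and it is positive at $t=0$. By compactness, and because $u$ is uniformly bounded near the nodes, the sum $\sum_i|(G-b/u)(j\omega_i+jt)|$ has a positive lower bound that is uniform in $u$, $b$ and small $t$.

Since $|v_\delta|^2\ge1/\delta$ within distance $\delta$ of each node, we obtain, for $q\ge1$ and small $\delta$,
$$\|v_\delta^2(G-b/u)\|_{q,a}\ge\gamma\,\delta^{1/q-1}, \tag{3.15}$$
where $\gamma>0$ does not depend on $u$, $b$ or $\delta$.

(i) Let $G=(s+1)^{-N-1}$ and $\ell=2N+2$. Let $\mathcal U$ consist of all polynomials of degree at most $N$ with unit coefficient vector. The polynomial $u-(s+1)^{N+1}b$ is nonzero and has degree at most $2N+1$, so (3.14) holds. The Gramians converge as $\delta\to0$, so $\tau_0$ is bounded. The claim follows from (3.15).

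(ii) Let $\ell=N+2$, $\chi(s)=\prod_i(s-j\omega_i)$, $F(s)=1/(s-1)$ and
$$G(s)=F(s)\Big(1-\frac{4^\ell\chi(s)^2}{\chi(1)^2(s+1)^{2\ell}}\Big).$$
Then $G$ is real and stable, and it has the same values and first derivatives as $F$ at the nodes.

Let $\mathcal U$ be the closure of the set of Hurwitz polynomials of degree at most $N$ with unit coefficient vector. By Hurwitz's theorem, no member of $\mathcal U$ vanishes at $s=1$. If $Gu=b$ at all $N+2$ nodes, then $u=(s-1)b$ identically, which is impossible. Thus (3.14) holds, and (3.15) with $q=1$ gives the lower bound.

As $\delta\to0$, the Gramians converge to sums over the nodes. Hence the nonzero limits of the $\sigma_i$ are singular values of the Loewner matrix
$$\big[C(j\omega_iI-A)^{-1}(j\omega_lI-A)^{-1}B\big]_{i,l};$$
cf. Gosea et al. (2022). Its entries are the negated divided differences of $G$, and therefore of $F$. They equal $F(j\omega_i)F(j\omega_l)$. The matrix has rank one, so $\tau_1\to0$. ∎

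The $\mathcal L_2$ and $\mathcal L_\infty$ norms dominate a multiple of $\|\cdot\|_{2,a}$. Part (i) therefore rules out a bound of Enns' form in these norms for every reduction method whose order depends only on $r$. Part (ii), with $r=1$, shows that the order in Theorem 4 cannot in general be lowered by three, even for the mean error.

The next lemma constructs weights under which the error of every good ROM must, in the limit, factor as in (3.2). McMillan degrees now include poles at infinity.

**Lemma 3:** Let $G=(sI-A)^{-1}$. Let $v=\mathrm{diag}(v_1,\dots,v_k)$ have nonzero scalar weights as entries, let $S_\Lambda=\mathrm{diag}(\Lambda I_r,v)$, and put
$$\mathscr V=\frac{\sqrt{2a}}{s+a}(sI-A)S_\Lambda,\qquad \mathscr W=\frac{\sqrt{2a}}{s+a}S_\Lambda(sI-A).$$
Let $e_\Lambda$ be the infimum of the mean error over the complex (respectively, real) ROMs of order at most $r$. For large $\Lambda$, the discarded singular values are $\|v_i\|_{2,a}^2$. Moreover,
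$$\liminf_{\Lambda\to\infty}e_\Lambda\ge\inf_\Xi\Big\|\frac{2a}{(s+a)^2}\,v\,\Xi\,v\Big\|_{1,a}, \tag{3.16}$$
where $\Xi$ ranges over the complex (respectively, real) rational matrices for which $G+GJ\Xi J^TG$ has McMillan degree at most $r$.

**Proof:** Here $X=Y=\sqrt{2a}\,S_\Lambda/(s+a)$. Thus $P_e=Q_e=\mathrm{diag}(\Lambda^2I_r,\|v_1\|_{2,a}^2,\dots,\|v_k\|_{2,a}^2)$, which gives the first claim.

Suppose that the lower limit is finite. Take a sequence $\Lambda\to\infty$ and ROMs $\tilde G_\Lambda$ whose mean errors converge to it. Their weighted errors are
$$\frac{2a}{(s+a)^2}S_\Lambda\Phi_\Lambda S_\Lambda,\qquad \Phi_\Lambda=(sI-A)(\tilde G_\Lambda-G)(sI-A).$$
Write $\tilde G_\Lambda=b/u$, where $u$ is a scalar polynomial with unit coefficient vector, $b$ is a matrix polynomial, and both have degree at most $r$. On a compact frequency interval free of zeros of the $v_i$, the inverses of the weights are bounded uniformly for $\Lambda\ge1$. Hence $b$ is bounded.

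Pass to a subsequence on which $(u,b)$ converges. Then $\tilde G_\Lambda$ converges to a rational matrix $\tilde G_\infty$, locally uniformly outside a finite set. The McMillan degree is the rank of the block Hankel matrix of the nonconstant Taylor coefficients at any regular point. It is therefore lower semicontinuous, and $\tilde G_\infty$ has degree at most $r$.

By Fatou's lemma, all blocks of $\lim\Phi_\Lambda$ other than the $(2,2)$ block vanish. Call this block $\Xi$, so that $\tilde G_\infty=G+GJ\Xi J^TG$. Fatou's lemma applied to this block gives (3.16). ∎

**Theorem 6:** The following statements are true for multivariable systems:

(i) Given $r$, numbers $\sigma_{r+1}\ge\dots\ge\sigma_n>0$ and $\varepsilon>0$, there are a system and weights with these discarded singular values such that every ROM of order at most $r$ has mean error at least $(1-\varepsilon)\tau_r$.

(ii) Given $\gamma>0$, there are a system and weights such that every real ROM of order at most $r=n-1$ has mean error at least $\gamma\tau_r$.

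**Proof:** (i) Apply Lemma 3 with $A=-aI$. Then
$$G+GJ\Xi J^TG=\mathrm{diag}\big((s+a)^{-1}I_r,\,H\big),\qquad H=(s+a)^{-1}I+(s+a)^{-2}\Xi.$$
Degrees add over diagonal blocks, so $H$ is constant. With $z=(a-s)/(a+s)$, the $i$th diagonal entry of the matrix in (3.16) is thus $v_i^2(h_i-z)$ for some constant $h_i$.

Since $z=-j$ at $\omega=a$, we can choose disjoint intervals $I_1,\dots,I_k$ near $a$ on which $|\operatorname{Im}z|\ge1-\varepsilon/3$. By (3.13), we can choose $v_i$ so that $|v_i|^2d\mu_a$ has total mass $\sigma_{r+i}$, with at least the fraction $1-\varepsilon/3$ of it on $I_i\cup(-I_i)$. Now $|h_i-z|+|h_i-\bar z|\ge2|\operatorname{Im}z|$. Hence the right-hand side of (3.16) is at least $(1-\varepsilon/3)^2\tau_r$. A large $\Lambda$ gives the claim.

(ii) Let $k=1$ and let $\ell$ be odd. For $i=1,\dots,\ell$, choose distinct $\omega_i\in[a,2a]$ and put $\theta_i=\pi i/\ell$. By polynomial interpolation, there is a real polynomial $b$ of degree less than $2\ell$ such that
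$$M(s)=\frac1{s+a}+\frac{b(s)}{(s+a)^{2\ell+1}}\quad\text{satisfies}\quad M(j\omega_i)=\frac1{j\omega_i-a\tan\theta_i}.$$
Since $sM(s)\to1$ at infinity, $M$ has a real realization $J^T(sI-A)^{-1}J$ with $A$ Hurwitz. Apply Lemma 3 to this $A$, and let $\Xi$ be real and admissible in (3.16).

If $1+M\Xi\not\equiv0$, then
$$(G+GJ\Xi J^TG)^{-1}=\mathrm{diag}(sI_r,\,s-\kappa)-A,\qquad \kappa=\frac{\Xi}{1+M\Xi}.$$
Inversion preserves the McMillan degree, so $s-\kappa$ must be a real constant. Write it as $a\tan\theta$. With $\phi=s-1/M$, we obtain
$$\Xi=\frac{(s\cos\theta-a\sin\theta)(s-\phi)}{a\sin\theta-\phi\cos\theta}.$$
The remaining case $\Xi=-1/M$ is this formula with $\theta=\pi/2$. Since $\phi(j\omega_i)=a\tan\theta_i$ and $\omega_i\ge a$,
$$|\Xi(\pm j\omega_i)|\ge\frac a{|\sin(\theta-\theta_i)|}.$$

Using (3.13), let $|v|^2d\mu_a$ be a probability measure that converges to the uniform distribution on the points $\pm\omega_i$. Then $\tau_r=1$. The function $\min(|\Xi|,a\ell)$ is jointly continuous in $\theta$ and $\omega$ near these points. Hence the lower limit of the right-hand side of (3.16) is at least
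$$\min_\theta\frac2{5\ell}\sum_{i=1}^\ell\min\Big(\ell,\frac1{|\sin(\theta-\theta_i)|}\Big)\ge\frac2{5\pi}\sum_{i=1}^\ell\frac1i.$$
The last inequality holds because, modulo $\pi$, the $i$th of the angles following $\theta$ is within $\pi i/\ell$ of it. Choose first $\ell$ large, then the peaks narrow, and then $\Lambda$ large. ∎

By Theorems 1 and 6(i), the worst-case optimal mean error over all systems and weights with a prescribed tail $\sigma_{r+1},\dots,\sigma_n$ lies between $\tau_r$ and $4\tau_r$. By Theorem 6(ii), the range $q<1$ in Theorem 2 cannot be enlarged.

## 4. Computational Cost

Both algorithms use the Gramians of FWBT and solve no further Lyapunov equation. R-FWSP needs in addition the full balancing transformation and one dense linear system of size $n-r$. S-FWSP also needs one QR factorization. These steps cost $O(n^2(n+m+p)+nmp)$ operations. The cost is thus comparable to that of dense FWBT, and we make no claim for sparse large-scale problems.

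By Markov's inequality, one complex draw in R-FWSP has mean error at most $8\tau_r$ with probability at least $1/2$. The best of $N$ independent draws achieves this with probability at least $1-2^{-N}$, and all draws share one balanced realization.

## 5. Illustrative Example

The following example, which can be checked by hand, shows that neither classical choice of $Z$ can replace (3.4). Let $a=1$, $r=0$, $\lambda>0$ and
$$G(s)=\frac\lambda{s+\lambda},\qquad \mathscr V(s)=\mathscr W(s)=\frac1{s+1}.$$
Then $\tau_0=\sigma_1=1/(2\lambda+2)$. FWBT returns $\tilde G=0$. As $\lambda\to\infty$, its mean error tends to $\frac1\pi\int(1+\omega^2)^{-2}d\omega=1/2$, although $\tau_0\to0$. Thus (1.1) fails for FWBT even in the mean. R-FWSP returns the constant $\lambda/(Z+\lambda)$, whose expected mean error is at most $\pi/(2\lambda+2)$ by Theorem 1.

The choice $Z=0$ also works here, with mean error at most $1/(\pi\lambda)$. Now substitute $1/s$ for $s$ in $G$ and in both weights. This leaves $\sigma_1$ and $\mu_1$ unchanged. The choice $Z=0$ now returns $\tilde G=0$, and its mean error tends to $1/2$. The bound for R-FWSP is still $\pi/(2\lambda+2)$.

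## 6. Conclusion

Enns' frequency-weighted Hankel singular values control the attainable mean error in double-sided reduction, with a constant that is independent of the weights. An iteration-free algorithm achieves four times the discarded sum in expectation, at order $r$ with complex coefficients and at order $2r$ with real ones, without a guarantee of stability. Stability and a root-mean-square bound are available with $\min(n_v,n_w)$ extra states. In the worst case, the exponent of the norm is optimal, the dependence on the singular values is optimal up to a factor of four, and the number of extra states is optimal up to two. The best constant in (3.6) and a deterministic rule for choosing $Z$ remain open.
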